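# Non-parametric Estimation for Pairwise Learning beyond the $1/n$ Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the excess risk of pairwise learning with a Lipschitz loss and a general hypothesis space. The known oracle inequalities, including that of Zhou, Huang, Feng, Wang and Zhou, assume a variance condition and give no rate faster than $1/n$. We prove an oracle inequality with leading constant one that needs no variance condition and no symmetry of the loss. For an estimator built from medians over subsamples, it needs no boundedness either. The inequality reduces learning a whole class to comparing two fixed predictors with probability $3/4$.

If the excess loss has variance exponent $\beta$ and its conditional mean has variance exponent $\alpha$, the resulting rate is governed by $\kappa=\min\{\alpha,1+\beta/2\}$. For a class of dimension $V$ it is $(V\log n/n)^{1/(2-\kappa)}$, which equals $(V\log n/n)^2$ in a noisy ranking problem. We show that this exponent is minimax optimal for all $\alpha$ and $\beta$. The empirical minimizer attains it in general if and only if $\kappa\le1$. We also treat classes with an arbitrary polynomial entropy.

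## 1 Introduction

In pairwise learning, a predictor $f:\mathcal X\times\mathcal X\to\mathbb R$ is evaluated on two examples at a time through a loss $\ell(f(x,x'),y,y')$. Ranking, AUC maximization and metric learning all have this form. A sample of size $n$ supplies about $n^2$ dependent pairs. It is natural to ask when these pairs permit faster learning than $n$ independent observations would.

Clémençon, Lugosi and Vayatis [2] obtained the rate $(V\log n/n)^{1/(2-\alpha)}$ for ranking with a VC-class. Here $\alpha\le1$ is a variance exponent for the conditional mean of the excess loss. Rejchel [3] treated convex classes, and [4] recently obtained the rate $\log n/n$ for pairwise quantile regression.

Our starting point is Theorem 1 of Zhou et al. [1]. It concerns a bounded, possibly nonconvex class, a symmetric Lipschitz loss and a variance exponent $\beta\le1$. It bounds the excess risk of the empirical minimizer by $\beta+2$ times the approximation error plus a remainder. The remainder has order $(V\log n/n)^{1/(2-\beta)}$ for polynomial covering numbers, and order $n^{-2/((2+p)(2-\beta))}$ for an entropy exponent $p<1$.

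None of these bounds is smaller than $1/n$. Rates of order $n^{-2}$ appear in [5], but for smooth parametric losses with a gradient dominance property and a small optimal risk.

We improve the theorem of [1] in three ways.

1. **A more general inequality.** Theorem 1 has leading constant one and assumes no variance condition. It uses only one of the two covering conditions of [1] and allows any growth of the entropy.
2. **Faster rates.** Theorem 2 gives rates beyond $1/n$ for a median estimator. For the empirical minimizer, under the hypotheses of [1], it improves the non-parametric exponent whenever $\beta<1$.
3. **Optimality.** Theorem 3 gives minimax lower bounds and shows that the saturation of $\kappa$ at $1+\beta/2$ cannot be avoided. It also shows that the empirical minimizer can remain at $V/n$ when much faster rates are possible.

The main tool is a bound on subsampling distributions that holds uniformly over a class of kernels and requires no moments (Proposition 1).

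**Organization of the paper.** Section 2 fixes the setting, and Section 3 states the oracle inequalities. Section 4 gives the lower bounds and an application to ranking. Section 5 concludes. All proofs are in the Appendix.

## 2 Learning Setting and Preliminaries

Let $S=\{Z_i=(X_i,Y_i)\}_{i=1}^n$ be drawn independently from a distribution $\rho$ on $\mathcal Z=\mathcal X\times\mathcal Y$. For a kernel $q:\mathcal Z^2\to\mathbb R$ and a set $A\subset[n]$ with $|A|\ge2$, write
$$U_A(q)=\frac1{|A|(|A|-1)}\sum_{i,j\in A,\ i\ne j}q(Z_i,Z_j),\qquad U_m=U_{[m]},\qquad g_q(z)=\tfrac12\mathbb E[q(z,Z)+q(Z,z)].$$

Given a loss $\ell\ge0$, put $\ell_f(z,z')=\ell(f(x,x'),y,y')$. The population risk $\mathcal E(f)=\mathbb E\ell_f$ is assumed finite on the hypothesis space $\mathcal H$. Let $f_\rho$ minimize $\mathcal E$ over all measurable functions, and let $f_{\mathcal H}$ minimize it over $\mathcal H$. The empirical minimizer $\hat f_z$ minimizes $U_n(\ell_f)$ over $\mathcal H$. The excess risk splits into an estimation error and an approximation error:
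$$\mathcal E(f)-\mathcal E(f_\rho)=\{\mathcal E(f)-\mathcal E(f_{\mathcal H})\}+D(\mathcal H),\qquad D(\mathcal H)=\mathcal E(f_{\mathcal H})-\mathcal E(f_\rho).$$
As usual, we assume that minimizers exist and that suprema are measurable. Constants $c,C>0$ may change from line to line and are absolute unless stated otherwise.

**Assumption 1.** For all $y,y'$, the map $t\mapsto\ell(t,y,y')$ is $K$-Lipschitz on an interval containing the values of all $f\in\mathcal H$.

Let $\nu_n$ be the uniform measure on the pairs $(X_i,X_j)$ with $i\ne j$. Let $\mathcal N(t)$ be the least cardinality of a $t$-net of $\mathcal H$ in $L^2_{\nu_n}$.

**Assumption 2.** There is a nonincreasing function $\varepsilon:[1,\infty)\to[0,\infty]$ such that, for each $k\ge1$, we have $\log\mathcal N(\varepsilon(k))\le k$ almost surely.

Two cases are of particular interest. In both, $1\le V\le n$.

- **(P)** $\mathcal N(t)\le(e/t)^V$ for $0<t\le1$. Then we may take $\varepsilon(k)=e^{1-k/V}$ for $k\ge V$. This case covers bounded VC-classes, including bounded ReLU networks. It follows from Assumption 3 of [1].
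- **(N)** $\log\mathcal N(t)\le Vt^{-p}$ for $0<t\le1$, where $p>0$. Then we may take $\varepsilon(k)=(V/k)^{1/p}$ for $k\ge V$. Assumption 4 of [1] implies this with $p<1$.

For $1\le k\le n$, let $k_j=2^jk$, and let $J$ be the largest $j$ with $k_j\le n$. Define
$$T(k)=\sum_{j=0}^J\varepsilon(k_j)\sqrt{k_j/n}.$$
This is the part of Dudley's entropy sum that comes from scales below $\varepsilon(k)$.

## 3 Main Results

In place of a variance condition, we measure how well $m$ observations compare one fixed predictor with $f_{\mathcal H}$.

**Definition 1 (Comparison modulus).** For $m\ge2$, let $\psi(m)$ be the infimum of all $r\ge0$ such that, for every $f\in\mathcal H$,
$$\mathbb P\Big\{U_m(\ell_f-\ell_{f_{\mathcal H}})\ge\tfrac12\big(\mathcal E(f)-\mathcal E(f_{\mathcal H})\big)-r\Big\}\ge\tfrac34 .$$

The event concerns a single $f$, so $\psi$ does not measure the size of $\mathcal H$.

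**Definition 2 (Median estimator).** Let $C_0$ be the large absolute constant of Proposition 1. For $1\le k\le n/(2C_0)$, put $m=\lfloor n/(C_0k)\rfloor$. Let $\operatorname{med}(q)$ be the median of the numbers $U_A(q)$ with $|A|=m$, taking the midpoint if the median is not unique. Set
$$\tilde f_k\in\arg\min_{f\in\mathcal H}\ \sup_{f'\in\mathcal H}\ \operatorname{med}(\ell_f-\ell_{f'}).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $k,m$ be as in Definition 2. Each of the following bounds holds with probability at least $1-e^{-k}$.*

*(a) The median estimator satisfies*
$$\mathcal E(\tilde f_k)-\mathcal E(f_\rho)\le D(\mathcal H)+4\psi(m)+CK\,T(k).$$

*(b) If $\mathcal H$ is uniformly bounded by $\eta$, the empirical minimizer satisfies*
$$\mathcal E(\hat f_z)-\mathcal E(f_\rho)\le D(\mathcal H)+2\psi(m)+CK\Big(T(k)+\frac{\eta k}n\Big).$$

*(c) In the setting of (b), let $\varepsilon_1$ be nonincreasing. Suppose that for each $x\ge1$, almost surely, the class $\{g_{\ell_f}:f\in\mathcal H\}$ has a $K\varepsilon_1(x)$-net of size at most $e^x$ in the empirical $L^2$ norm of $S$. Then $T(k)$ in (b) may be replaced by*
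$$\sum_{j=0}^J\Big(\varepsilon_1(k_j)\sqrt{k_j/n}+\varepsilon(k_j)\,k_j/n\Big).$$

Part (a) contains no term of order $k/n$, which is what allows rates beyond $1/n$. To obtain explicit rates, write $q_f=\ell_f-\ell_{f_\rho}$.

**Assumption 3.** There are $M>0$ and $0\le\beta\le\alpha<2$ such that, for all $f\in\mathcal H$,
$$\operatorname{Var}(g_{q_f})\le M(\mathbb Eq_f)^\alpha,\qquad \operatorname{Var}(q_f)\le M(\mathbb Eq_f)^\beta .$$

By Jensen's inequality, the variance condition of [1] implies Assumption 3 with $\alpha=\beta\le1$. However, $g_{q_f}$ averages over the second member of the pair and can be much smaller than $q_f$. Section 4.2 gives an example with $\alpha>1$.

Put
$$\kappa=\min\{\alpha,\ 1+\beta/2\},\qquad
R_n(\kappa)=\begin{cases}
\big(V(1+\kappa\log(n/V))/n\big)^{\frac1{2-\kappa}}&\text{under (P)},\\[2pt]
(V/n)^{\frac2{4-2\kappa+\kappa p}}&\text{under (N) with }p<2,\\[2pt]
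(V/n)^{1/2}\log(en/V)&\text{under (N) with }p=2,\\[2pt]
(V/n)^{1/p}&\text{under (N) with }p>2.
\end{cases}$$

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, together with (P) or (N). Let $\lambda\in(0,1]$ and $\delta\in(0,1/2)$. The constants below depend only on $K,M,\alpha,\beta,p,\lambda$ and, in (b), on $\eta$.*

*(a) Suppose $\max\{V,\log(1/\delta)\}\le cn$. There is a choice of $k$, depending only on $n,V,p,\kappa,\delta$, such that with probability at least $1-\delta$,*
$$\mathcal E(\tilde f_k)-\mathcal E(f_\rho)\le(1+\lambda)D(\mathcal H)+CR_n(\kappa)+C\Big(\frac{\log(1/\delta)}n\Big)^{\frac1{2-\kappa}}.$$

*(b) If $\mathcal H$ is uniformly bounded by $\eta$, the same bound holds for $\hat f_z$ with $\kappa$ replaced by $\min\{\alpha,1\}$. The restriction on $V$ and $\delta$ in (a) is then unnecessary.*

**Remark 1.** In [1], the loss is symmetric and the covering numbers in $L^2(\rho_{\boldsymbol x}\times\mu_n)$ are also bounded. Here $\rho_{\boldsymbol x}$ and $\mu_n$ are the true and empirical laws of $X$. Suppose these covering numbers satisfy (P) or (N) with parameters $(V,p)$. Suppose those in $L^2_{\nu_n}$ satisfy (P) with $V'$, or (N) with $V'$ and $p'<1$. Then Theorem 2(b) holds for $(V,p)$ with the extra term $CV'/n$ or $CV'/((1-p')n)$, respectively. So the case of unequal capacity parameters in [1] is covered as well.

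| Work | Class | Variance condition | Fastest rate in $n$ |
|---|---|---|---|
| [2], [4] | VC | $\alpha\le1$ | $\log n/n$ |
| [6] | finite | $\alpha\le1$ | $1/n$ |
| [1] | (P), or (N) with $p<1$ | $\beta\le1$ | $\log n/n$ |
| Theorem 1 | any entropy | none | determined by $\psi$ and $T$ |
| Theorem 2 | (P), or (N) with any $p$ | $\beta\le\alpha<2$ | $(\log n/n)^2$ when $\beta=1$ |

**Comparison with related works.** Under the hypotheses of [1], Theorem 2(b) replaces the factor $\beta+2$ by $1+\lambda$ and makes the confidence term additive. It also improves the non-parametric exponent for every $\beta<1$, because
$$(2+p)(2-\beta)-(4-2\beta+\beta p)=2p(1-\beta).$$
For $\kappa\le1$, the exponents in $R_n$ are familiar from pointwise learning [13, 14, 15]. The idea of placing the variance condition on $g_{q_f}$ is due to [2]. Our main contributions are Theorem 1 and the range $\kappa>1$, with its lower bounds.

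The ingredients of our estimator are known. Medians of U-statistics were studied in [6, 7, 8], where the two variance terms already appear for a single kernel. The paper [7] also analyzes a pairwise tournament under moment assumptions. Medians over all subsets appear in [9, 10], the min–max comparison comes from [11, 12], and subsampling distributions go back to [16]. Joly and Lugosi [6] treat finite classes and ask how to control processes of such medians over infinite classes. Proposition 1 does this for the median over all subsets, using empirical covering numbers alone.

## 4 Optimal rates

### 4.1 Lower bounds

In parts (a) and (b) below, an estimator may return any measurable function.

**Theorem 3.** *Let $0\le\beta\le\alpha<2$ and $8\le V\le n$. Each problem below has $f_\rho\in\mathcal H$ and satisfies Assumptions 1 and 3 with $K=1$ and $M=64$. The constant $c$ depends only on $\alpha$ and $\beta$.*

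*(a) Fix (P) or (N). Suppose that $\alpha\le1+\beta/2$, or that the condition is (N) with $p\ge2$. Take the loss $|t-y+y'|$. There are a class bounded by $1$, satisfying the chosen condition even in the supremum norm, and a finite family of distributions with the following property. Under one of these distributions, any given estimator has excess risk at least $cR_n(\kappa)$ with probability at least $1/2$. For $p=2$ the logarithm in $R_n$ is omitted.*

*(b) For all $\alpha$ and $\beta$, there are a loss, a class of at most $e^V$ functions and a finite family of distributions for which the same conclusion holds with $c(V/n)^{2/(2-\beta)}$. If $\beta\ge1$, the class and the loss are bounded by $3$.*

*(c) For the loss $|t-y+y'|$, there are a class bounded by $1$ satisfying (P) and a distribution, neither depending on $\alpha$ or $\beta$, such that*
$$\mathbb P\{\mathcal E(\hat f_z)-\mathcal E(f_\rho)\ge V/(64n)\}\ge1-2e^{-n/32}.$$

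Parts (a) and (b) determine the minimax rate under (P) for all $\alpha$ and $\beta$. They do so up to constants when $\alpha\le1+\beta/2$, and up to a logarithmic factor otherwise. Part (c) shows that the empirical minimizer misses this rate by a polynomial factor whenever $\kappa>1$.

The case $\alpha=\beta\le1$ of (a) shows that Theorem 2(b) has the optimal rate under the hypotheses of [1]. It also fixes the dependence on the entropy constant. At $\beta=1$ the correct factor is $V^{2/(2+p)}$, so the factor $\sqrt V$ printed in [1, Theorem 1(b)] is valid only for fixed $V$.

### 4.2 Linear ranking with noisy labels

Let $X\sim N(0,I_d)$ and $\ell(t,y,y')=(1-\operatorname{sgn}(y-y')t)_+$. Let $\mathcal H$ consist of the rules $\operatorname{sgn}\langle w,x-x'\rangle$ with $|w|=1$.

**Corollary 1.** *Suppose that $f_\rho\in\mathcal H$ and that, for some $\beta\in[0,1]$ and all $f\in\mathcal H$,*
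$$\mathbb P\{f(X,X')\ne f_\rho(X,X')\}\le M_0(\mathcal E(f)-\mathcal E(f_\rho))^\beta.\tag{1}$$
*Let $\kappa=\min\{2\beta,1+\beta/2\}$ and $\delta\in(0,1/2)$, and suppose $d+\log(1/\delta)\le cn$. For $k$ as in Theorem 2, with probability at least $1-\delta$,*
$$\mathcal E(\tilde f_k)-\mathcal E(f_\rho)\le C\Big(\frac{d\log n+\log(1/\delta)}n\Big)^{\frac1{2-\kappa}},$$
*where $c$ and $C$ depend only on $M_0$ and $\beta$.*

When labels have no ties, (1) is exactly the variance condition of [1], which yields the exponent $1/(2-\beta)$. Our exponent is larger for every $\beta>0$ and exceeds $1$ for $\beta>1/2$.

For example, let $Y$ be a strictly increasing function of $\langle w^*,X\rangle$, except that with conditional probability at most $1/4$ it takes an arbitrary value. Each pair is then ordered correctly with conditional probability at least $9/16$, so (1) holds with $\beta=1$ and $M_0=4$. The bound $d\log n/n$ of [1] improves to $(d\log n/n)^2$.

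## 5 Conclusion

The excess risk in pairwise learning is controlled by a comparison of two predictors on a subsample, together with the entropy of the class at fine scales. This gives rates beyond $1/n$, with an exponent that is optimal for polynomial covering numbers and that empirical minimization cannot attain in general.

Some questions remain open. Our upper and lower bounds differ by logarithmic factors at $p=2$, and under (P) when $\alpha>1+\beta/2$. Under (N) with $p<2$ and $\alpha>1+\beta/2$, we have not shown that our rate is optimal. We also do not provide an efficient algorithm for $\tilde f_k$.

## References

[1] J. Zhou, S. Huang, H. Feng, P. Wang, D.-X. Zhou. Fine-grained analysis of non-parametric estimation for pairwise learning. arXiv:2305.19640.

[2] S. Clémençon, G. Lugosi, N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36, 2008.

[3] W. Rejchel. On ranking and generalization bounds. *J. Mach. Learn. Res.* 13, 2012.

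[4] R. Thérézien, S. Clémençon, F. Girard, H. El-Abdouni. On pairwise quantile regression: statistical guarantees and applications. arXiv:2607.04431.

[5] S. Li, Y. Liu. Learning rates for nonconvex pairwise learning. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023.

[6] E. Joly, G. Lugosi. Robust estimation of U-statistics. *Stochastic Process. Appl.* 126, 2016.

[7] P. Laforgue, S. Clémençon, P. Bertail. On medians of (randomized) pairwise means. *ICML*, 2019.

[8] Nong Minh Hieu, A. Ledent. On finite-sample concentration of median of incomplete U-statistics. arXiv:2606.00661.

[9] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Math. Stat. Learn.* 7, 2024.

[10] S. Minsker, T. Mathieu. Excess risk bounds in robust empirical risk minimization. arXiv:1910.07485.

[11] G. Lugosi, S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22, 2020.

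[12] G. Lecué, M. Lerasle. Robust machine learning by median-of-means: theory and practice. *Ann. Statist.* 48, 2020.

[13] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.

[14] V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34, 2006.

[15] L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97, 1993.

[16] D. Politis, J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22, 1994.

[17] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[19] T. Höglund. Sampling from a finite population. A remainder term estimate. *Scand. J. Statist.* 5, 1978.

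[20] D. Nolan, D. Pollard. U-processes: rates of convergence. *Ann. Statist.* 15, 1987.

[21] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[22] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

## A Proofs for the oracle inequalities

Throughout, $k$ and $m$ are as in Definition 2. Thus $2\le m\le n/2$ and $m\ge n/(2C_0k)$, and the integer $B=\lfloor n/m\rfloor$ satisfies $B\ge C_0k/2$. We compare the two distribution functions
$$F_q(t)=\binom nm^{-1}\#\{A:|A|=m,\ U_A(q)\le t\},\qquad G_q(t)=\mathbb P\{U_m(q)\le t\}.$$

### A.1 Subsampling from a fixed sample

We use the following Berry–Esseen theorem of Höglund [19]. Let $A$ be a uniform $m$-subset of $[n]$, and suppose $\sum_ia_i=0$ and $\sigma^2=\frac mn(1-\frac mn)\sum_ia_i^2>0$. Then the distribution function of $\sigma^{-1}\sum_{i\in A}a_i$ differs from the standard normal one by at most
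$$\frac{C\sum_i|a_i|^3}{\sigma\sum_ia_i^2}\le\frac{C\max_i|a_i|}{\sigma}.$$

**Lemma 1.** *Fix the sample and a kernel $h$, and let $A$ be a uniform $m$-subset of $[n]$.*

*(i) $U_A(h)$ has mean $U_n(h)$ and variance at most $16U_n(h^2)/m$.*

*(ii) If $|h|\le b$, then $F_h(U_n(h)+Cb/m)\ge0.45$.*

*Proof.* Write $h_{ij}=h(Z_i,Z_j)$. Let $\omega_l$ be the probability that $A$ contains $l$ given indices.

(i) The formula for the mean is clear. Consider the covariance matrix of the indicators $\mathbf 1\{i,j\in A\}$, indexed by ordered pairs. The indicators have a constant sum, so each row of this matrix sums to zero. Entries for disjoint pairs equal $\omega_4-\omega_2^2\le0$.

If $i,j\in A$, exactly $4m-6$ ordered pairs in $A$ meet $\{i,j\}$. So the positive entries in a row sum to at most $4m\omega_2$. The absolute row sums, and hence the operator norm, are at most $8m\omega_2$. Therefore
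$$\operatorname{Var}U_A(h)\le\frac{8m\omega_2}{m^2(m-1)^2}\sum_{i\ne j}h_{ij}^2=\frac{8U_n(h^2)}{m-1}.$$

(ii) Symmetrizing $h$ changes no $U_A(h)$, so assume $h$ is symmetric. Put
$$a_i=\frac1{n-2}\sum_{j\ne i}(h_{ij}-U_n(h)),\qquad w_{ij}=h_{ij}-U_n(h)-a_i-a_j.$$
Then $\sum_ia_i=0$, $\sum_{j\ne i}w_{ij}=0$, $|a_i|\le3b$ and $|w_{ij}|\le8b$. With $L=\sum_{i\in A}a_i$, we have
$$U_A(h)=U_n(h)+2L/m+U_A(w).$$
Expanding the square and using the zero row sums of $w$ gives
$$\mathbb E\,U_A(w)^2=\frac{2(\omega_2-2\omega_3+\omega_4)}{m^2(m-1)^2}\sum_{i\ne j}w_{ij}^2\le\frac{128b^2}{m(m-1)}.$$
Thus $U_A(w)\le Cb/m$ with probability at least $0.99$.

If $\sigma$ exceeds a large constant multiple of $b$, Höglund's theorem gives $\mathbb P\{L\le0\}\ge0.46$. Otherwise $\mathbb EL^2=\sigma^2n/(n-1)\le Cb^2$, and Chebyshev's inequality gives $\mathbb P\{L\le Cb\}\ge0.46$. The claim follows in both cases. ∎

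### A.2 A uniform bound for subsampling distributions

Put $Z_i^+=Z_i$, and let $(Z_i^-)$ be an independent copy of the sample. Define the seminorm
$$\|h\|_*^2=\frac1{4n(n-1)}\sum_{i\ne j}\ \sum_{s,s'\in\{\pm\}}h(Z_i^s,Z_j^{s'})^2.$$

**Lemma 2.** *Under Assumptions 1 and 2, for each $x\ge1$, the class $\{\ell_f-\ell_{f'}:f,f'\in\mathcal H\}$ almost surely has an $8K\varepsilon(x)$-net for $\|\cdot\|_*$ of size at most $e^{30x}$.*

*Proof.* Split the $2n$ indices into six groups of size at most $\lfloor n/2\rfloor$. Extend each of the $15$ unions of two groups to a set of $n$ indices. Every pair of indices lies in one of these sets, and each set carries an i.i.d. sample of size $n$.

For each set, Assumption 2 partitions $\mathcal H$ into at most $e^x$ cells of diameter at most $2\varepsilon(x)$ in the corresponding empirical norm. The common refinement has at most $e^{15x}$ cells. Within each of them, $\|f-f'\|_*^2\le15\varepsilon(x)^2$, and so $\|\ell_f-\ell_{f'}\|_*\le4K\varepsilon(x)$. Choose one function from each cell and take all differences of their losses. ∎

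**Proposition 1.** *Let $C_0$ be a sufficiently large absolute constant. Let $\mathcal Q$ be a class of kernels, and let $r_0\ge\dots\ge r_J$ be deterministic. Suppose that, almost surely, $\mathcal Q$ has an $r_j$-net for $\|\cdot\|_*$ of size at most $e^{30k_j}$ for each $j$. Put $\Delta=C\sum_{j=0}^Jr_j\sqrt{k_j/n}$. Then, with probability at least $1-e^{-k}/2$,*
$$F_q(t)\le G_q(t+\Delta)+\tfrac18\qquad\text{for all }q\in\mathcal Q,\ t\in\mathbb R.\tag{2}$$

*Proof.* In Steps 1–3 we condition on the double sample and fix the nets. Let $\Pi_jq$ be a nearest point to $q$ in the $j$th net. Let $\xi_1,\dots,\xi_n$ be independent uniform signs. A superscript $\xi$ means that a quantity is computed from the sample $(Z_i^{\xi_i})$. Note that $U_n^\xi(h^2)\le4\|h\|_*^2$ for every $\xi$.

*Step 1: the coarsest net.* Fix $q$ and put $\bar F=\mathbb E_\xi F_q^\xi$. The quantity $F^\xi_q(t)$ is the average, over all choices of disjoint $m$-sets $A_1,\dots,A_B$, of
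$$\frac1B\sum_{l=1}^B\mathbf 1\{U^\xi_{A_l}(q)\le t\}.$$
For each choice the summands are independent. As in [18], convexity of the exponential and Hoeffding's lemma give
$$\mathbb P_\xi\{|F_q^\xi(t)-\bar F(t)|>u\}\le2e^{-2Bu^2}.$$
The same bound holds for left limits.

Take $u=1/128$ and apply both bounds at the quantiles of $\bar F$ of orders $u,2u,\dots,127u$. By monotonicity, $\sup_t|F_q^\xi-\bar F|\le2u$ except with probability $512e^{-2Bu^2}$. The same is true for $-\xi$. Hence
$$\sup_t|F^\xi_q(t)-F_q^{-\xi}(t)|\le\tfrac1{32}\quad\text{for all $q$ in the $0$th net},\tag{3}$$
except with probability $1024e^{30k-2Bu^2}$. This is at most $e^{-k}/8$ when $C_0$ is large.

*Step 2: the finer nets.* Let $\Phi(h)=U^\xi_n(h)-U_n^{-\xi}(h)$. We have
$$h(Z_i^{\xi_i},Z_j^{\xi_j})=\frac14\sum_{s,s'}(1+s\xi_i)(1+s'\xi_j)h(Z_i^s,Z_j^{s'}).$$
The constant and quadratic terms in $\xi$ cancel in $\Phi$. Thus $\Phi(h)=\sum_i\xi_ic_i$, where
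$$c_i=\frac1{2n(n-1)}\sum_{j\ne i}\sum_{s,s'}s\,\big[h(Z_i^s,Z_j^{s'})+h(Z_j^{s'},Z_i^s)\big].$$
Cauchy–Schwarz gives $\sum_ic_i^2\le16\|h\|_*^2/n$. Therefore
$$\mathbb P_\xi\{|\Phi(h)|>4\|h\|_*\sqrt{2x/n}\}\le2e^{-x}.$$

For $1\le j\le J$, there are at most $e^{60k_j}$ increments $\Pi_jq-\Pi_{j-1}q$, each of seminorm at most $2r_{j-1}$. Apply the last bound to them with $x=64k_j$. The total failure probability is at most $\sum_{j\ge1}2e^{-4k_j}\le e^{-k}/8$. Also $|\Phi(q-\Pi_Jq)|\le4r_J$ always, and $k_J>n/2$. Summing the increments gives
$$\sup_{q\in\mathcal Q}|\Phi(q-\Pi_0q)|\le128\sum_{j=0}^Jr_j\sqrt{k_j/n}.\tag{4}$$

*Step 3: comparing the two halves.* Suppose (3) and (4) hold. Fix $q$, and put $h=q-\Pi_0q$ and $w=48r_0/\sqrt m$. Then $w\le Cr_0\sqrt{k/n}$. By Lemma 1(i) and Chebyshev's inequality, at most a fraction $1/32$ of the sets $A$ satisfy $|U_A^\xi(h)-U^\xi_n(h)|>w$. This holds for every sign vector, in particular for $-\xi$. Consequently, for all $t$,
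$$\begin{aligned}
F_q^\xi(t)&\le F^\xi_{\Pi_0q}\big(t-U_n^\xi(h)+w\big)+\tfrac1{32}\\
&\le F^{-\xi}_{\Pi_0q}\big(t-U_n^\xi(h)+w\big)+\tfrac2{32}\\
&\le F_q^{-\xi}\big(t-\Phi(h)+2w\big)+\tfrac3{32}\\
&\le F_q^{-\xi}(t+\Delta)+\tfrac3{32}.
\end{aligned}$$

*Step 4: removing the second sample.* Let $F_q^-$ be computed from $(Z_i^-)$. Swapping $Z_i^+$ and $Z_i^-$ preserves the law of the double sample. By Steps 1–3, the event
$$E=\{\exists\,q,t:\ F_q(t)>F_q^-(t+\Delta)+\tfrac3{32}\}$$
therefore has probability at most $e^{-k}/4$.

Now fix a sample $S$ that violates (2) at some $(q,t)$. The blocking argument of Step 1, applied to the independent sample $(Z_i^-)$, gives
$$\mathbb P\{F_q^-(t+\Delta)\le G_q(t+\Delta)+\tfrac1{32}\}\ge1-e^{-2B/32^2}\ge\tfrac12.$$
So $\mathbb P(E\mid S)\ge1/2$ for every such $S$. Thus (2) fails with probability at most $2\mathbb P(E)\le e^{-k}/2$. ∎

### A.3 Proof of Theorem 1

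Apply Proposition 1 to the class of Lemma 2, so that $\Delta=CKT(k)$. Let $q=\ell_f-\ell_{f_{\mathcal H}}$. Then $\mathbb Eq\ge0$, and Definition 1 gives $G_q(t)\le1/4$ for $t<\frac12\mathbb Eq-\psi(m)$. On the event (2), simultaneously for all $f\in\mathcal H$,
$$F_q(t)\le\tfrac38\qquad\text{for }t<\tfrac12\mathbb Eq-\psi(m)-\Delta.\tag{5}$$

**(a)** By (5), $\operatorname{med}(q)\ge\frac12\mathbb Eq-\psi(m)-\Delta$. Since $\operatorname{med}(-q)=-\operatorname{med}(q)$, it follows that
$$\sup_{f'\in\mathcal H}\operatorname{med}(\ell_{f_{\mathcal H}}-\ell_{f'})\le\psi(m)+\Delta.$$
The definition of $\tilde f_k$ now yields
$$\tfrac12\big(\mathcal E(\tilde f_k)-\mathcal E(f_{\mathcal H})\big)-\psi(m)-\Delta\le\operatorname{med}(\ell_{\tilde f_k}-\ell_{f_{\mathcal H}})\le\psi(m)+\Delta.$$
This proves (a).

**(b)** Here $|q|\le b:=2K\eta$. Since $3/8<0.45$, Lemma 1(ii) and (5) imply
$$U_n(q)\ge\tfrac12\mathbb Eq-\psi(m)-\Delta-Cb/m.\tag{6}$$
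For $f=\hat f_z$ the left side is nonpositive. As $1/m\le2C_0k/n$, this proves (b).

**(c)** Put $\bar q(z,z')=g_q(z)+g_q(z')-\mathbb Eq$. By Hoeffding's variance formula [17], $U_m(q-\bar q)$ is centered with variance at most $4b^2/m^2$. Chebyshev's inequality then gives $G_{\bar q}(t)\le0.26$ for $t<\frac12\mathbb Eq-\psi(m)-20b/m$.

Intersect the partitions given by the assumed nets on the two halves of the double sample. This shows that the kernels $g_q(z)+g_q(z')$ have $4K\varepsilon_1(k_j)$-nets for $\|\cdot\|_*$ of size at most $e^{2k_j}$. Statement (2) is unchanged when a constant is subtracted from a kernel, so Proposition 1 applies to the kernels $\bar q$. Since $0.26+1/8<0.45$ and $|\bar q|\le3b$, we obtain (6) for $U_n(\bar q)$ with
$$\Delta=CK\sum_j\varepsilon_1(k_j)\sqrt{k_j/n}.$$
This holds with probability at least $1-e^{-k}/2$.

It remains to bound $W=\sup_f|U_n(q-\bar q)|$. We use the symmetrization of [20]. Define
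$$R_\xi(h)=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\xi_j\sum_{s,s'}ss'\,h(Z_i^s,Z_j^{s'}).$$
Then $U_n(q-\bar q)=\mathbb E[R_{(1,\dots,1)}(q)\mid S]$. Jensen's inequality and invariance under swaps give
$$\|W\|_{L^{2k}}\le\big\|\sup_f|R_\xi(q)|\big\|_{L^{2k}}.$$

Condition on the double sample. We have $|R_\xi(h)|\le4\|h\|_*$ and $\|R_\xi(h)\|_{L^2}\le8\|h\|_*/n$. Bonami's inequality [21, Theorem 3.2.2] states that a Rademacher chaos $R$ of order two satisfies $\|R\|_{L^x}\le(x-1)\|R\|_{L^2}$ for $x\ge2$. Take $x=60k_j$. It follows that the maximum of $|R_\xi(h)|$ over at most $e^{60k_j}$ kernels of seminorm at most $r$ has $L^{2k}$ norm at most $Crk_j/n$.

Apply this to the nets of Lemma 2, whose radii are $r_j=8K\varepsilon(k_j)$. Use $r=b$ for $\Pi_0q$ and $r=2r_{j-1}$ for the increments. The last remainder is at most $4r_J\le8r_Jk_J/n$. Summing gives
$$\|W\|_{L^{2k}}\le\frac Cn\Big(bk+K\sum_{j=0}^J\varepsilon(k_j)k_j\Big).$$
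By Markov's inequality, $W\le e\|W\|_{L^{2k}}$ except with probability $e^{-2k}\le e^{-k}/2$. Since $U_n(q)\ge U_n(\bar q)-W$, we conclude as in (b). ∎

### A.4 Proof of Theorem 2

Hoeffding's variance formula, applied to the symmetrized kernel, gives
$$\operatorname{Var}U_m(q_f)\le\frac4m\operatorname{Var}(g_{q_f})+\frac4{m^2}\operatorname{Var}(q_f).$$
Write $r=\mathbb Eq_f$, and note that $\frac1{2-\kappa}=\min\{\frac1{2-\alpha},\frac2{2-\beta}\}$. By Assumption 3 and Young's inequality, the standard deviation of $U_m(q_f)$ is at most
$$2\sqrt M\big(r^{\alpha/2}m^{-1/2}+r^{\beta/2}m^{-1}\big)\le\frac\lambda{16}r+Cm^{-\frac1{2-\kappa}}.$$

Let $x=\mathcal E(f)-\mathcal E(f_{\mathcal H})$. The statistic $U_m(q_f-q_{f_{\mathcal H}})$ has mean $x$ and standard deviation at most $\frac\lambda{16}(x+2D(\mathcal H))+Cm^{-1/(2-\kappa)}$. Chebyshev's inequality at two standard deviations gives
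$$\psi(m)\le\tfrac\lambda4D(\mathcal H)+C(k/n)^{\frac1{2-\kappa}}.\tag{7}$$

Put $a=\kappa/(4-2\kappa)$, so that $a+\frac12=\frac1{2-\kappa}$. Choose $k=\max\{k_*,\log(1/\delta)\}$, where
$$k_*=\begin{cases}V(1+a\log(n/V))&\text{under (P)},\\ n(V/n)^{1/(1+ap)}&\text{under (N) with }p<2,\\ V&\text{under (N) with }p\ge2.\end{cases}$$
Then $V\le k\le n/(2C_0)$ if $c$ is small, and $(k_*/n)^{1/(2-\kappa)}\le CR_n(\kappa)$.

In the first two cases, $\varepsilon(k)\le(k/n)^a$ and the terms of $T(k)$ decrease at least geometrically. Hence $T(k)\le C(k/n)^{1/(2-\kappa)}$. In the third case,
$$T(k)=V^{1/p}n^{-1/2}\sum_{j=0}^Jk_j^{1/2-1/p}\le CR_n(\kappa).$$
Theorem 1(a) and (7) now prove (a).

For (b), repeat the argument with $\kappa'=\min\{\alpha,1\}\le\kappa$ and use Theorem 1(b). The additional term is absorbed because $k/n\le(k/n)^{1/(2-\kappa')}$. If $\max\{V,\log(1/\delta)\}>cn$, the claim follows from $\mathcal E(\hat f_z)-\mathcal E(f_{\mathcal H})\le2K\eta$. ∎

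*Proof of Remark 1.* By symmetry, Assumption 1 and Jensen's inequality, the empirical distance between $g_{\ell_f}$ and $g_{\ell_{f'}}$ is at most $K\|f-f'\|_{L^2(\rho_{\boldsymbol x}\times\mu_n)}$. So Theorem 1(c) applies, and its first sum is treated exactly as $T(k)$ was above.

In its second sum we may assume $\varepsilon\le2\eta$. The terms with $k_j<V'$ then contribute at most $4\eta V'/n$. Under (P), the remaining terms contribute at most $CV'/n$. Under (N), they contribute at most
$$\frac{V'}{n(1-2^{1-1/p'})}\le\frac{2V'}{(1-p')n}.\qquad∎$$

## B Proofs for the optimal rates

We use the following form of Fano's argument.

**Lemma 3.** *Let $k\ge5$ and $N=\lfloor e^k\rfloor$. Draw $I$ uniformly from $[N]$, and then draw $S$ from $\rho_I^n$. Suppose that:*

- *the mutual information of $I$ and $S$ is at most $k/16$;*
- *there are orthonormal vectors $\phi_1,\dots,\phi_N$ and vectors $\chi_f$ of norm at most one such that the excess risk of every $f$ under $\rho_i$ is at least $\gamma(1-\langle\chi_f,\phi_i\rangle)$.*

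*Then, under some $\rho_i$, any given estimator has excess risk at least $\gamma/2$ with probability at least $1/2$.*

*Proof.* For an estimator $\hat f$, Bessel's inequality shows that $\Lambda=\{i:\langle\chi_{\hat f},\phi_i\rangle\ge1/2\}$ has at most four elements. If $I$ and $S$ were independent, the event $I\in\Lambda$ would have probability at most $4/N$. The data processing inequality therefore gives
$$\mathbb P\{I\in\Lambda\}\log(N/4)\le k/16+\log2.$$
Since $\log(N/4)\ge k/2$, this probability is at most $1/2$. ∎

Below, $x_i$ denotes the $i$th coordinate of $x\in\{\pm1\}^N$. The finite input spaces may be identified with subsets of $[0,1]$.

**Proof of Theorem 3(a).** Let $V\le k\le n$ and $0<\theta\le1$, both to be chosen. Put $N=\lfloor e^k\rfloor$, $u=k/n$ and $h=\sqrt u/4$. The input space is $\{\pm1\}^N$ together with one extra point $o$.

Under $\rho_i$, with probability $1/2$ we have $(X,Y)=(o,0)$. Otherwise $X$ is uniform on the cube and $Y=\pm\theta/2$, with $\mathbb E[\operatorname{sgn}Y\mid X=x]=hx_i$. Define
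$$f_j(x,o)=-f_j(o,x)=\theta x_j/2\qquad\text{for }x\in\{\pm1\}^N,$$
and let $f_j=0$ on all other pairs. Take $\mathcal H=\{f_1,\dots,f_N\}$.

The function $f_i$ is a conditional median of $Y-Y'$ under $\rho_i$. For two points of the cube, this holds because each of the values $\pm\theta$ has probability at most $(5/8)^2<1/2$. So $f_i$ is the true predictor. For $j\ne i$, direct calculation gives
$$r:=\mathbb Eq_{f_j}=\theta\sqrt u/16,\qquad\mathbb Eq_{f_j}^2=\theta^2/4.\tag{8}$$

For any $f$, let $\chi_f(x)$ be $2f(x,o)/\theta$ clipped to $[-1,1]$. Clipping does not increase the loss. The pairs $(x,o)$ alone therefore contribute at least $\frac{\theta h}8(1-\langle\chi_f,x_i\rangle)$ to the excess risk, with the inner product taken in $L^2$ of the uniform cube.

The Kullback–Leibler divergence of $\rho_i$ from the distribution with $h=0$ is at most $h^2/2$. So the mutual information is at most $nh^2/2=k/32$. Lemma 3 gives the lower bound $\theta\sqrt u/64$.

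The class has diameter $\theta$ in the supremum norm. It thus satisfies (P) if $k\le V\log(e/\theta)$, and (N) if $k\le V\theta^{-p}$.

Under (N) with $p\ge2$, take $k=n$ and $\theta=(V/n)^{1/p}$. Then (8) gives $\mathbb Eq_{f_j}^2=64r^2$, so Assumption 3 holds for all $\alpha,\beta$. The lower bound is $(V/n)^{1/p}/64$.

In the remaining cases $\kappa=\alpha\ge\beta$. Take $\theta=u^a$ with $a=\kappa/(4-2\kappa)$. By (8), $\mathbb Eq_{f_j}^2=(16r)^\kappa/4\le64r^\kappa$. Since $r\le1$, Assumption 3 holds. The lower bound is $u^{1/(2-\kappa)}/64$, and it remains to choose $k$.

- Under (N), take $k=n(V/n)^{1/(1+ap)}$. Then $k=V\theta^{-p}$, and the lower bound equals $R_n(\kappa)/64$.
- Under (P), let $k\in[V,n]$ solve $k=V(1+a\log(n/k))$, that is, $k=V\log(e/\theta)$. If $k\le\sqrt{nV}$, then $k\ge V(1+\frac a2\log(n/V))$. Otherwise $k\ge V\sqrt{n/V}\ge V(1+\frac12\log(n/V))$. In both cases the lower bound is at least $cR_n(\kappa)$. ∎

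**Proof of Theorem 3(b).** Put
$$N=\lfloor e^V\rfloor,\qquad\vartheta=\frac V{16n},\qquad b=\vartheta^{\frac{2\beta-2}{2-\beta}},\qquad r=\frac{b\vartheta^2}4=\frac14\vartheta^{\frac2{2-\beta}}.$$
Under $\rho_i$, let $X$ be uniform on $\{\pm1\}^N$. Given $X=x$, let $Y=x_i$ with probability $\vartheta$ and $Y=0$ otherwise.

For signs $s,s'$, define
$$\ell\big(b(2s+s'),y,y'\big)=b-b\Big(\mathbf 1\{ys=-1\}-\frac\vartheta2\Big)\Big(\mathbf 1\{y's'=-1\}-\frac\vartheta2\Big).$$
Interpolate linearly between these four nodes, and extend by constants outside them. The nodes are $2b$ apart and the values lie in $[0,2b]$, so $\ell$ is $1$-Lipschitz. Let $\mathcal H$ consist of the functions $f_j(x,x')=b(2x_j+x_j')$ for $j\in[N]$. If $\beta\ge1$, then $b\le1$, which gives the stated boundedness.

Under $\rho_i$, the conditional mean of $\mathbf 1\{Ys=-1\}-\vartheta/2$ is $-\vartheta sx_i/2$. The conditional risk of a prediction $t$ is therefore $b-r\chi(t)x_ix_i'$, where $\chi(t)\in[-1,1]$ interpolates the values $ss'$. Hence we may take $f_\rho=f_i$. The excess risk of any $f$ is
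$$r\big(1-\langle\chi\circ f,\phi_i\rangle\big),$$
where the functions $\phi_i(x,x')=x_ix_i'$ are orthonormal.

Almost surely $\ell_{f_i}=b-r$. For $j\ne i$ we thus have
$$q_{f_j}(z,z')=r-b\,v(z)v(z'),\qquad v(z)=\mathbf 1\{yx_j=-1\}-\vartheta/2.$$
Here $\mathbb Ev=0$ and $\mathbb Ev^2\le\vartheta/2$. So $g_{q_{f_j}}$ is constant, and
$$\mathbb Eq_{f_j}^2\le b^2\vartheta^2=(4r)^\beta\le16r^\beta.$$
Assumption 3 therefore holds for every $\alpha$.

The inputs and the positions of the nonzero labels are independent of $I$. Each nonzero label carries at most one bit. So the mutual information is at most $n\vartheta\log2\le V/16$. Lemma 3 with $k=V$ and $\gamma=r$ completes the proof. ∎

**Proof of Theorem 3(c).** Let $l=\lfloor V/8\rfloor$. With probability $1/2$ let $(X,Y)=(0,0)$. Otherwise let $X$ be uniform on $(0,1]$ and let $Y$ be an independent uniform sign. The conditional law of $Y-Y'$ is symmetric, so we may take $f_\rho=0$.

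For $\Gamma\subset(0,1]$ with $|\Gamma|\le l$, define
$$f_\Gamma(0,0)=l/n,\qquad f_\Gamma(x,0)=-f_\Gamma(0,x)=\mathbf 1\{x\in\Gamma\}\quad(x>0),$$
and let $f_\Gamma=0$ elsewhere. Let $\mathcal H$ consist of $0$ and all the $f_\Gamma$. Almost surely $q_{f_\Gamma}=(l/n)\mathbf 1\{x=x'=0\}$. Thus $\mathbb Eq_{f_\Gamma}=l/(4n)$ and $\mathbb Eq_{f_\Gamma}^2=4(\mathbb Eq_{f_\Gamma})^2$. Assumption 3 follows for all $\alpha,\beta$.

On the sample, $\mathcal H$ has at most $1+(en/l)^l\le(en/l)^{2l}$ restrictions. Almost surely all of them lie within $2\sqrt{l/n}$ of $0$ in $L^2_{\nu_n}$. For $t<2\sqrt{l/n}$ we have $(e/t)^4\ge en/l$, and hence $\mathcal N(t)\le(e/t)^{8l}$. So (P) holds.

With probability at least $1-2e^{-n/32}$, the sample contains $n_0\ge1$ copies of $(0,0)$ and at least $n/8\ge l$ points with label $+1$. Let $\Gamma$ consist of $l$ of the latter inputs. Then
$$n(n-1)U_n(q_{f_\Gamma})=n_0(n_0-1)l/n-2ln_0<0.$$
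So $\hat f_z\ne0$, and its excess risk is $l/(4n)\ge V/(64n)$. ∎

**Proof of Corollary 1.** The class $\mathcal H$ is a bounded VC-class of dimension $O(d)$, so (P) holds with $V=Cd$ by [22, Theorem 2.6.7].

Let $\varphi$ be the angle between the vectors defining $f$ and $f_\rho$, and project onto a plane containing both. Up to a null set, the two rules disagree exactly when $x-x'$ lies on a line through the origin whose direction $v$ belongs to a fixed arc of length $\varphi$. Hence $\mathbb P\{f\ne f_\rho\}=\varphi/\pi$.

Given the projection $x$ of $X$, polar coordinates show that the probability of disagreement is
$$\int_{\text{arc}}\int_{\mathbb R}\frac{|t|}{2\pi}e^{-|x-tv|^2/2}\,dt\,dv\le\varphi\sqrt{\frac{1+|x|^2}{2\pi}}.$$
We have $|q_f|\le2\cdot\mathbf 1\{f\ne f_\rho\}$, and the projection has mean squared length $2$. By (1),
$$\mathbb Eg_{q_f}^2\le6\pi\,\mathbb P\{f\ne f_\rho\}^2\le6\pi M_0^2(\mathbb Eq_f)^{2\beta},\qquad\mathbb Eq_f^2\le4M_0(\mathbb Eq_f)^\beta.$$
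Since $\mathbb Eq_f\le2$, Assumption 3 holds with $\alpha=\min\{2\beta,1+\beta/2\}$. The result follows from Theorem 2(a). ∎
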